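# THE STANDARDIZED EMPIRICAL PROCESS OF A RANDOMLY SHIFTED SAMPLE IN HIGHER DIMENSIONS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases:* Ballot theorem; heavy weights; irregularities of distribution; pairwise independence; quasi-Monte Carlo.

## ABSTRACT

Einmahl (1996) found the limit law of the sup-norm of the heavily weighted empirical process of independent uniform vectors in dimension $d\ge2$. We ask whether a more regular sampling design can make this statistic smaller. For samples that are invariant in law under translations modulo one, and whose box counts have a bounded ratio of variance to mean, it cannot: the statistic is asymptotically stochastically at least as large as under independence, and $\sup F_n/F$ has exactly the same limit law. Randomly shifted Halton, Sobol' and Faure points obey the same limit theorem as independent points. Without the variance condition, the order of magnitude still cannot be lowered by any translation-invariant design when the weight exponent is less than one.

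## 1. INTRODUCTION AND MAIN RESULTS

Fix $d\ge2$. For each $n\ge2$, let $X_1,\dots,X_n$ be possibly dependent random vectors in $[0,1)^d$, with empirical distribution function $F_n$. Inequalities between vectors are componentwise. Put $F(t)=t_1\cdots t_d$, $\alpha_n=n^{1/2}(F_n-F)$ and, for $\nu\in(0,1]$,

$$T_{n,\nu}=\varepsilon^{\nu}n^{\frac12-\nu}\sup_{0<F(t)<1}\frac{|\alpha_n(t)|}{(F(t)(1-F(t)))^\nu},\qquad \varepsilon=\varepsilon_n=\frac{(d-1)!}{(\log n)^{d-1}}. \tag{1.1}$$

The value $\nu=\frac12$ gives the standardized empirical process. Let $Y$ be standard exponential. For independent uniform vectors and $\nu\in[\frac12,1]$, Einmahl (1996) proved that

$$T_{n,\nu}\to_d Y^{-\nu}\qquad(n\to\infty). \tag{1.2}$$

His proof shows that a single observation, the one minimizing $F(X_i)$, produces this limit. Fluctuations of the counts play no part. This raises the question whether independence matters at all, and whether stratification or a low-discrepancy design can reduce the statistic.

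We regard $[0,1)^d$ as a torus and call the sample *stationary* if the law of $N=\sum_i\delta_{X_i}$ is invariant under translations. Independent uniform samples are stationary. So is any point set $P_1,\dots,P_n$ after the usual randomization of Cranley and Patterson (1976):

$$X_i=P_i+U \pmod 1,\qquad U\text{ uniform and independent of }(P_i). \tag{1.3}$$

In dimension one the design matters. The supremum of the standardized process grows like $(2\log\log n)^{1/2}$ under independence (Jaeschke (1979); see also Eicker (1979)), whereas for a randomly shifted grid it is bounded in probability. The ratio $\sup F_n/F$ is an exception. Its reciprocal is uniform on $(0,1)$ under independence (Daniels (1945)), and by the ballot theorem this remains true for every stationary sample (Takács (1967), Kallenberg (1999)).

For $p\ge2$ we consider the condition

$$E|nF_n(t)-nF(t)|^p\le C\{nF(t)+(nF(t))^{p/2}\}\quad\text{for all }n\text{ and }t\in[0,1]^d. \tag{$A_p$}$$

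Thus $(A_2)$ just says that $\operatorname{Var}\alpha_n(t)\le CF(t)$. Our first result is an asymptotic ballot theorem in higher dimensions.

**THEOREM 1.** *For stationary samples satisfying $(A_2)$, both $T_{n,1}$ and $\varepsilon\sup_{F(t)>0}F_n(t)/F(t)$ converge in distribution to $1/Y$.*

For $\nu<1$, near-coincidences of observations become relevant. Let $\|x\|$ be the vector of the distances from $x_1,\dots,x_d$ to the nearest integers. Let $q_n(t)$ be the expected proportion of indices $i$ such that $\|X_{i'}-X_i\|\le t$ for some $i'\ne i$. Consider the condition

$$n\int_{\{t\in(0,1)^d:\ nF(t)\le\varepsilon\}}q_n(t)\,dt\to0. \tag{$B$}$$

The domain has volume asymptotic to $1/n$. So $(B)$ says that a typical observation has no neighbour in a very small box of typical shape.

**THEOREM 2.** *Let the samples be stationary and satisfy $(A_2)$.*

*(i) For all $\nu\in(0,1]$ and $x>0$,*
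$$\limsup_{n\to\infty}P(T_{n,\nu}\le x)\le P(Y^{-\nu}\le x).$$

*(ii) Suppose that $\nu\in(\frac12,1)$, or that $\nu=\frac12$ and $(A_p)$ holds for some $p>2d/(d-1)$. Then (1.2) holds if and only if $(B)$ holds.*

So for $\nu\in[\frac12,1]$ independent sampling is asymptotically optimal in this class, and other designs can at best equal it. Many do. Call deterministic sets $\{P_1,\dots,P_n\}$ *balanced* if there are integers $b_1,\dots,b_d\ge2$, not depending on $n$, such that every *elementary box*

$$\prod_j[a_jb_j^{-k_j},(a_j+1)b_j^{-k_j})\subset[0,1)^d,\qquad a_j,k_j\in\mathbb N_0,$$

of volume $\lambda$ contains $\lfloor n\lambda\rfloor$ or $\lceil n\lambda\rceil$ of the points. The first $n$ terms of a Halton, Faure, Sobol' or Niederreiter sequence are balanced; see Tezuka (2013) and Suzuki (2025, Section 2.3 and the proof of Lemma 3.1).

**COROLLARY.** *The convergence (1.2) holds*

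*(a) for $\nu\in[\frac12,1]$, if in (1.3) the $P_i$ are independent and the average of their laws is uniform, as in stratified sampling;*

*(b) for $\nu\in(\frac12,1]$, if the sample is stationary and the $X_i$ are uniform and pairwise independent;*

*(c) for all $\nu\in(0,1]$, if in (1.3) the $P_i$ form balanced sets.*

**Remark 1.** Part (a) contains Theorem 1 of Einmahl (1996). In (c) the only randomness is the single vector $U$, and yet the rate, the constant and the limit law in (1.2) are unchanged. Part (b) covers the Kronecker sequence $X_i=U+iU'\pmod 1$, with $U,U'$ independent and uniform. The proof also shows that $n\min_iF(X_i)/\varepsilon\to_dY$ for all stationary samples satisfying $(A_2)$ and $(B)$.

Next we drop every assumption except stationarity.

**THEOREM 3.** *For $\nu\in(0,1)$ there is a constant $C=C(d,\nu)$ such that, for every stationary sample and all $n\ge2$ and $x>0$,*
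$$P(T_{n,\nu}\le x)\le Cx^{1/\nu}.$$

**Remark 2.** In particular, there is a $c(d)>0$ such that every $n$-point set has standardized supremum at least $c(d)(\log n)^{(d-1)/2}$ for 99% of its translates. By the Corollary this order is sharp in every dimension. We do not determine the best constant. Theorem 3 is false for $\nu=1$: for the randomly shifted cubic grid the reciprocal of $\sup F_n/F$ is a product of $d$ independent uniform variables, and $T_{n,1}\to_P0$. The grid also shows that $(A_2)$ cannot be omitted from Theorem 1.

The restrictions at $\nu=\frac12$ in Theorem 2(ii) and in part (b) of the Corollary are necessary.

**THEOREM 4.** *(i) There are stationary samples satisfying $(B)$ and $(A_p)$ with $p=2d/(d-1)$ for which (1.2) fails at $\nu=\frac12$.*

*(ii) There are stationary samples of pairwise independent uniform vectors for which $T_{n,1/2}$ is not bounded in probability.*

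**Remark 3.** Owen (2006) and Hartinger, Kainhofer and Ziegler (2005) bound how closely low-discrepancy points approach a corner, in terms of the product of their coordinates. Poisson and Weibull limits for small products of linear forms were obtained by Dolgopyat and Fayad (2020) and Björklund and Gorodnik (2023). There the lattice is random, and the proofs use equidistribution of higher order on the space of lattices. Here the point set may be fixed and need have no algebraic structure, and second moments suffice to identify the limit. Our conditional intensity argument is in the spirit of Freedman (1974). The proof of Theorem 3 adapts the orthogonality method of Roth (1954); for shifts in unweighted discrepancy theory see Skriganov (2016).

## 2. PROOFS

We need one classical inequality (Rosenthal (1970)).

**FACT 1.** *If $S$ is a sum of independent indicators with mean $V$, and $p\ge2$, then $E|S-V|^p\le C_p(V+V^{p/2})$.*

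Write $\ell=\log n$. Constants $C,c>0$ depend only on $d,\nu,p$, the constant in $(A_p)$ and, for balanced sets, the $b_j$. Terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$ and may depend on other fixed parameters.

By stationarity we may assume (1.3). A *box* is a product of arcs. Put $D(B)=N(B)-n|B|$, $N(t)=nF_n(t)$ and $D(t)=N(t)-nF(t)$. For $t\in(0,\infty)^d$ put $F(t)=\prod_j t_j$ and $v(t)=nF(t)/\varepsilon$. Then

$$T_{n,\nu}=\sup_{0<F(t)<1}\frac{|D(t)|}{(v(t)(1-F(t)))^\nu},$$

and $(A_p)$ says that $E|D(B)|^p\le C(V+V^{p/2})$ for every box, where $V=n|B|$.

Let $I$ be an independent, uniformly chosen index, and let $N^0=\sum_i\delta_{X_i-X_I}$. By (1.3), $X_I$ is uniform and independent of $N^0$. We use this repeatedly to compute expected sums over the observations. Set

$$Q(u)=N^0\{x:\|x\|\le u\},\qquad\kappa(u)=EQ(u),$$

so that $q_n(u)=P(Q(u)>1)$. With $B=\{\|x\|\le u\}$ and $B'=\{\|x\|\le2u\}$ we have

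$$n|B|(\kappa(u)-1)\le EN(B')(N(B')-1). \tag{2.1}$$

*Until the proof of Theorem 2 is complete we assume $(A_2)$.* Then (2.1) gives

$$\kappa(u)\le C(1+nF(u)). \tag{2.2}$$

The intersection of $[0,s]$ with $[0,t]-x$ has volume at most $F(s\wedge t)$, and it is empty unless $\|x\|\le s\vee t$. Since $F(s\wedge t)F(s\vee t)=F(s)F(t)$, it follows that

$$EN(s)N(t)\le nF(s\wedge t)\kappa(s\vee t)\le C\{nF(s\wedge t)+n^2F(s)F(t)\}. \tag{2.3}$$

We use the coordinates $v=v(t)$ and $y=(-\log t_2,\dots,-\log t_d)$. Let $\sigma$ be the sum of the coordinates of $y$, and put

$$w=\varepsilon e^\sigma/n,\qquad t^*=(w,t_2,\dots,t_d).$$

Then $t_1=vw$, $v(t^*)=1$ and $n\,dt=\varepsilon\,dv\,dy$. The measure $\varepsilon\,dy$ gives mass $(s/\ell)^{d-1}$ to $\{\sigma\le s\}$.

Let $H_R=\{t\in(0,1)^d:v(t)\le R\}$. With $J=\lfloor\ell^{1/4}\rfloor$, define the *slices*

$$S_k=\Big\{t:\ \ell\Big(1-\frac kJ\Big)<\sigma\le\ell\Big(1-\frac{k-1}J\Big)-\sqrt\ell\Big\},\qquad k=1,\dots,J.$$

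Let $S$ be their union, and let $\mu_k$ be the $\varepsilon\,dy$-mass of the $y$-range of $S_k$. Then $\mu_k\le C/J$ and $\sum_k\mu_k\to1$. For large $n$ we have $n|H_R\cap S_k|=R\mu_k$. Also

$$n|H_R\cap\{\sigma>\ell\}|=\int_{\sigma>\ell}\min(R\varepsilon,e^{\ell-\sigma})\,dy=O(\ell^{-1}\log\ell).$$

Hence $n|H_R|\to R$, and $H_R\setminus S$ is *negligible*, meaning that its volume is $o(1/n)$. For fixed $A$, the part of $H_R$ where $t_2>1/A$ or $t_2<1/n$ is negligible too, and by symmetry the same holds for every coordinate.

A point of $H_R\cap S$ with $\lfloor y\rfloor=m=(m_2,\dots,m_d)$ lies below

$$t^m=\big(Re^{d-1}\varepsilon e^{m_2+\dots+m_d}/n,\ e^{-m_2},\dots,e^{-m_d}\big).$$

Here $nF(t^m)=Re^{d-1}\varepsilon$, so (2.3) yields

$$EN(t^m)N(t^{m'})\le C\big(R\varepsilon e^{-|m-m'|_\infty}+R^2\varepsilon^2\big). \tag{2.4}$$

Only $O(1/\varepsilon)$ values of $m$ occur, and therefore

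$$EN(H_R\cap S)^2=O(1). \tag{2.5}$$

The first proposition reduces the problem to $W_\nu(R)=\sup_{0<v(t)\le R}N(t)/v(t)^\nu$.

**PROPOSITION 1.** *For $\nu\in(0,1]$ and $R>0$ we have $T_{n,\nu}\ge W_\nu(R)-o_P(1)$. If $\nu>\frac12$, or if $\nu=\frac12$ and $(A_p)$ holds for some $p>2d/(d-1)$, then for every $\gamma>0$*

$$\lim_{R\to\infty}\limsup_{n\to\infty}P(T_{n,\nu}>W_\nu(R)+\gamma)=0. \tag{2.6}$$

**PROOF.** First moments show that $N(H_R)$ and $1/\min_iv(X_i)$ are bounded in probability. Hence so is $W_\nu(R)$. On $\{v\le R\}$ both $F$ and $nF/v^\nu$ tend to zero uniformly. Thus this region contributes $W_\nu(R)+o_P(1)$ to the supremum, which proves the first assertion.

For the second, take $p=2$ if $\nu>\frac12$. Let $D^*(B)$ be the supremum of $|D|$ over the sub-boxes of $B$, and let $V=n|B|$. We claim that

$$P(D^*(B)>\lambda)\le C\lambda^{-p}\{V\log^{dp}(2+V/\lambda)+V^{p/2}\}. \tag{2.7}$$

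Cut each side of $B$ into $2^r$ equal parts, where $r\ge0$ is minimal with $2dV2^{-r}\le\lambda/2$. By monotonicity, $D^*(B)$ exceeds the maximum of $|D|$ over grid boxes by at most $\lambda/2$. A grid box is a union of at most $2^d$ dyadic cells of each shape $s\in\{0,\dots,r\}^d$. Write $|s|=\sum_j s_j$. By $(A_p)$, the maximum of $|D|$ over the $2^{|s|}$ cells of shape $s$ has $p$-th moment at most

$$C\big(V+V^{p/2}2^{-|s|(p/2-1)}\big).$$

Summing the $L^p$-norms over $s$ gives at most $C((r+1)^dV^{1/p}+V^{1/2})$. Markov's inequality now gives (2.7).

Let $R\ge1$. If $F(t)\le\frac12$ and $v(t)>R$, round the coordinates of $t$ up to powers of 2, obtaining $b$, and put $u=v(b)>R$. The ratio at $t$ is at most $CD^*([0,b])/u^\nu$.

If $F(t)>\frac12$, round $1-F(t)$ up to a power of 2, say $s$, and put $u=ns/\varepsilon$. The complement of $[0,t]$ is a disjoint union of $d$ boxes, the $j$-th of which lies in the slab $B_j=\{x_j\ge1-s\}$. So the ratio at $t$ is at most $C\sum_jD^*(B_j)/u^\nu$. With probability $1-O(\varepsilon)$ all slabs with $u\le R$ are empty, and the corresponding ratios are then at most $4R\varepsilon$.

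The values $u>R$ run through $O(\ell)$ terms of a geometric progression with ratio 2. Each belongs to at most $C\ell^{d-1}$ boxes, all with $V=\varepsilon u$. By (2.7), the probability that one of these ratios exceeds $\gamma$ is at most a constant depending on $\gamma$ times

$$\sum_{u>R}\big\{u^{1-\nu p}\log^{dp}(2+u)+\ell^{d-1}\varepsilon^{p/2}u^{(\frac12-\nu)p}\big\}.$$

For $\nu>\frac12$ and $p=2$ this tends to 0 as $R\to\infty$, uniformly in $n$. For $\nu=\frac12$ the same is true of the first part, and the second part is $O(\ell^{d-(d-1)p/2})=o(1)$. □

The next result says that, for most shapes, a neighbour of an observation is either much closer or much farther away than the size of the box. It is here that $d\ge2$ is crucial.

**PROPOSITION 2.** *For fixed $A>1$ and $R>0$,*
$$n\int_{H_R}\{\kappa(At)-\kappa(t/A)\}\,dt\to0.$$

**PROOF.** The integrand is at most $\sum_j\rho_j(t)$, where

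$$\rho_j(t)=EN^0\{x:\|x\|\le At,\ \|x_j\|>t_j/A\}.$$

It suffices to treat $j=1$. Let $g(t)=(t_1/A^2,A^2t_2,t_3,\dots,t_d)$ and fix an integer $r$. The sets defining $\rho_1(g^it)$, $0\le i<r$, are disjoint and lie in $\{\|x\|\le A^{2r}t\}$. By (2.2), for large $n$,

$$\sum_{i<r}\rho_1(g^it)\le C\qquad(t\in H_R),$$

with $C$ independent of $r$. The map $g$ preserves Lebesgue measure and $v$. Moreover, $H_R\setminus g^iH_R$ is negligible, because $t_1\ge A^{-2r}$ on it. Hence

$$n\int_{H_R}\rho_1\le n\int_{H_R}\rho_1\circ g^i+o(1).$$

Averaging over $i$ bounds the upper limit by $CR/r$, and $r$ is arbitrary. □

Define

$$Q_i=\#\{i':\|X_{i'}-X_i\|\le X_i^*\},\qquad M_\nu(R)=\max_{X_i\in H_R}\frac{Q_i}{v(X_i)^\nu},$$

with $\max\emptyset=0$. Note that $Q_i$ does not change when the sample is translated in the first coordinate.

**PROPOSITION 3.** *Fix $R>0$ and a finite set $\mathcal A\subset(0,R]$ containing $R$. There are events $\Omega_n$ with $P(\Omega_n)\to1$ on which the observations in $H_R$ split into clusters such that:*

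*(a) every cluster lies in a slice, and no slice contains two clusters;*

*(b) $Q_i$ is the size of the cluster of $X_i$;*

*(c) for each $a\in\mathcal A$, the inequality $v\le a$ holds for all members of a cluster or for none.*

*Moreover, $W_\nu(R)=M_\nu(R)+o_P(1)$.*

**PROOF.** Let $\eta=\eta_n\to0$ so slowly that Proposition 2 holds with $A=\eta^{-2}$. Call $X_{i'}$ a *twin* of $X_i$ if $|X_{i'}-X_i|\le\eta X_i$ componentwise; this includes $i'=i$. First moments show that, with probability tending to one, every $X_i\in H_R$ has the following two properties.

1. It lies in $S$ and has all coordinates at most $\frac12$. Also $v(X_i)\ge\eta$, and $|v(X_i)/a-1|>4d\eta$ for all $a\in\mathcal A$.
2. Every $X_{i'}$ with $\|X_{i'}-X_i\|\le\eta^{-2}X_i$ is a twin of $X_i$.

Choose integers $a_n\to\infty$ with $Re^{da_n}\le1/\eta$. Each slice involves $O(1/(J\varepsilon))$ values of $m$. By (2.4), the expected number of pairs of observations in $H_R$ that lie in the same slice and have $|m-m'|_\infty\ge a_n$ is

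$$O\Big(\sum_{z\in\mathbb Z^{d-1},\ |z|_\infty\ge a_n}e^{-|z|_\infty}+\frac1J\Big)=o(1).$$

Let $\Omega_n$ be the event that 1 and 2 hold and there is no such pair. Take $n$ large and work on $\Omega_n$.

By 1, the twins of $X_i\in H_R$ lie in $H_R$, and on the same side of every $a\in\mathcal A$ as $X_i$. By 2, twinship is an equivalence relation on the observations in $H_R$. Its classes are the clusters. Since the slices are separated by gaps, each cluster lies in one slice.

Conversely, let $X_i,X_{i'}\in H_R$ lie in the same slice. Their last $d-1$ coordinates differ by factors of at most $e^{a_n}$. Since $t_1=vw$, their first coordinates differ by a factor of at most $(R/\eta)e^{da_n}\le\eta^{-2}$. So they are twins. This proves (a) and (c), and (b) follows from $\eta X_i\le X_i^*\le X_i/\eta$.

Finally, if $v(t)\le R$ and $X_i\le t$, then $t\le(R/\eta)X_i$. All observations below $t$ are therefore twins of $X_i$, and $W_\nu(R)\le M_\nu(R)$. Taking $t=(1+\eta)X_i$ gives $W_\nu(R)\ge(1+\eta)^{-d}M_\nu(R)$. □

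We come to the main step. A cluster of $Q$ points is $Q$ times rarer than its points, but it triggers the ratio $N/v$ from $Q$ times as far away. These two effects cancel, as they do in the ballot theorem.

**PROPOSITION 4.** *For $K,R>0$,*
$$\limsup_{n\to\infty}|P(M_1(R)<1/K)-e^{-K}|\le CK^2/R.$$

**PROOF.** Let $\mathcal A$ consist of $R$ and the positive multiples of $K$ below $R$. Write $w_i=w(X_i)$ and $\lambda_i=w_i\min(KQ_i,R)$, and put

$$Z_k=\sum_{X_i\in S_k}Q_i^{-1}1\{X_{i1}\le\lambda_i\},\qquad I_k=1\{Z_1=\dots=Z_k=0\},\qquad I_0=1.$$

On $\Omega_n$ each $Z_k$ is 0 or 1, and $I_J=1$ exactly when $M_1(R)<1/K$. By (2.5) and the Cauchy–Schwarz inequality,

$$\sum_kE|Z_k-1\{Z_k>0\}|\to0. \tag{2.8}$$

Fix $k$, and put

$$\delta=e^{-\sqrt\ell/2},\qquad h=\delta\,\frac\varepsilon n\exp\Big(\ell\Big(1-\frac{k-1}J\Big)\Big).$$

Then $w\le\delta h$ on $S_k$, while $w\ge h/\delta$ on $S_1,\dots,S_{k-1}$.

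Let $\theta_x$ subtract $x$, modulo 1, from the first coordinate of every observation. It preserves the law of $N$. It also leaves $w_i$, $Q_i$, $\lambda_i$ and membership of slices unchanged. For $0\le x\le h$ we have $I_{k-1}\circ\theta_x=I_{k-1}$, unless some observation in an earlier slice has $v\in[a,a+\delta]$ for an $a\in\mathcal A\cup\{0\}$. This has probability $O(\delta)$. By stationarity, (2.5) and Cauchy–Schwarz,

$$EI_{k-1}Z_k=EI_{k-1}\bar Z_k+O(\delta^{1/2}),\qquad\bar Z_k=\frac1h\int_0^hZ_k\circ\theta_x\,dx. \tag{2.9}$$

We show that $\bar Z_k$ is nearly constant. An observation $X_i\in S_k$ contributes at most

$$\frac{\lambda_i}{Q_ih}=\frac{w_i}{h}\min\Big(K,\frac R{Q_i}\Big)$$

to $\bar Z_k$. It contributes exactly this amount if $R\delta h\le X_{i1}\le h$, and nothing if $X_{i1}>(1+R\delta)h$. Let

$$\Lambda_k=\frac1h\sum_{X_i\in S_k}w_i1\{X_{i1}\le h\},\qquad\text{so that }E\Lambda_k=\mu_k.$$

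By (2.2), $P(Q(t^*)>R/K)\le CK/R$. Therefore

$$E|\bar Z_k-K\Lambda_k|\le(2KR\delta+CK^2/R)\mu_k. \tag{2.10}$$

Now partition $y$-space into cubes of side $1/\ell$. The cubes crossing one of the two hyperplanes that bound $S_k$ have $\varepsilon\,dy$-mass $O(\ell^{-2})$. Every other cube of the slice, together with $\{t_1\le h\}$, defines a box $B$. On this box $w$ is constant up to a factor $1+O(1/\ell)$, and

$$n|B|\ge\varepsilon\ell^{-(d-1)}/\delta.$$

For large $n$, condition $(A_2)$ thus gives $E|D(B)|\le n|B|/\ell$. Summing over the cubes,

$$E|\Lambda_k-\mu_k|=O(1/\ell). \tag{2.11}$$

All these estimates are uniform in $k$. Since $I_{k-1}-I_k=I_{k-1}1\{Z_k>0\}$, (2.8)–(2.11) give

$$EI_k=(1-K\mu_k)EI_{k-1}+e_k,\qquad\limsup_{n\to\infty}\sum_k|e_k|\le CK^2/R.$$

It remains to note that $\prod_k(1-K\mu_k)\to e^{-K}$. □

**PROOF OF THEOREM 1.** The assertion on $T_{n,1}$ follows from Propositions 1, 3 and 4 on letting first $n$ and then $R$ tend to infinity. The other statistic equals $\sup N(t)/v(t)$, which lies between $W_1(R)$ and $T_{n,1}+\varepsilon$. □

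**PROOF OF THEOREM 2.** Since $Q_i\ge1$, we have $M_\nu(R)\ge M_1(R)^\nu$. Propositions 1 and 3 give $T_{n,\nu}\ge M_1(R)^\nu-o_P(1)$ for every $R$. Part (i) now follows from Proposition 4.

For (ii), put $\beta_n=\varepsilon\int q_n(t^*)\,dy$, the integral being over the $y$-range of $S$. If $1/A\le v(t)\le1$, then

$$|q_n(t)-q_n(t^*)|\le\kappa(At)-\kappa(t/A).$$

Apply Proposition 2 and let $A\to\infty$. This shows that the left side of $(B)$ equals $\beta_n+o(1)$.

Suppose that $(B)$ holds. The expected number of $X_i\in H_R$ with $Q_i>1$ is $R\beta_n+o(1)=o(1)$. With probability tending to one we therefore have $M_\nu(R)=M_1(R)^\nu$, and (1.2) follows from Propositions 1, 3 and 4. On the same event, for $K\le R$, the inequality $M_1(R)<1/K$ is equivalent to $\min_iv(X_i)>K$. This proves the last claim of Remark 1.

Conversely, suppose that (1.2) holds. Fix $K>0$ and an integer $M$. Let $R=2KM^{1/\nu}$ and $\mathcal A=\{Kj^{1/\nu}:1\le j\le M\}\cup\{R\}$, and put

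$$Z=\sum_{X_i\in S}Q_i^{-1}1\{Q_i\le M,\ v(X_i)\le KQ_i^{1/\nu}\}.$$

With $a=2^{1/\nu-1}-1>0$, the bound (2.2) gives

$$EZ=K\varepsilon\int E\big[Q(t^*)^{1/\nu-1};\,Q(t^*)\le M\big]dy\ \ge\ K(1+a\beta_n-C/M)-o(1).$$

On $\Omega_n$, $Z$ counts clusters. So $1\{Z>0\}\ge Z-Z(Z-1)$ there, and $Z(Z-1)$ is at most the number of ordered pairs of observations in $H_R$ that lie in different slices. Such pairs have $|m-m'|_\infty\ge\sqrt\ell/d-1$. By (2.4) their expected number is at most $CR^2+o(1)$. Using (2.5) off $\Omega_n$, we obtain

$$P(Z>0)\ge K(1+a\beta_n-C/M)-CK^2M^{2/\nu}-o(1).$$

But $Z>0$ implies $M_\nu(R)\ge K^{-\nu}$. Hence Propositions 1 and 3 and (1.2) give $\limsup P(Z>0)\le1-e^{-K}\le K$. Divide by $K$, let $K\downarrow0$, and then let $M\to\infty$. This yields $\beta_n\to0$. □

**PROOF OF THE COROLLARY.** In cases (a) and (b) we have $EN(B)(N(B)-1)\le(n|B|)^2$ for all boxes. This gives $(A_2)$. By (2.1) it also gives $q_n(t)\le CnF(t)$, and hence $(B)$. In case (a), Fact 1, applied conditionally on $U$, gives $(A_p)$ for every $p$. Theorems 1 and 2 finish these two cases.

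In case (c), every box with $V=n|B|$ satisfies

$$|D(B)|\le C\log^d(2+V). \tag{2.12}$$

To see this, undo the shift and split the box into at most $2^d$ boxes that do not wrap around. Round a side of length $t_j$ inwards and outwards to the $b_j$-adic grid whose mesh is of order $t_j/(2+V)$. This changes the volume by at most $C/n$. Each rounded box is a union of at most $C\log^d(2+V)$ elementary boxes, and $|D|<1$ on each of these.

From (2.12) and $E|D(B)|\le2V$ we get $(A_2)$. Also, in the proof of Proposition 1, the ratios with $u>R$ are now at most $Cu^{-\nu}\log^d(2+u)$. So (2.6) holds for every $\nu\in(0,1]$, and by the proof of Theorem 2 only $(B)$ remains to be checked.

Fix $A>1$ and let $t\in H_1$ satisfy $1/n\le t_j\le1/A$ for all $j$. The other $t$ form a negligible set. Let $\tau_j$ be the smallest power of $1/b_j$ that is at least $At_j$. For large $n$ we have $n\prod_j\tau_j<1$, so an elementary box with sides $\tau_j$ contains at most one $P_i$. A point with a neighbour within distance $t$ therefore has, for some $j$, its $j$-th coordinate within $t_j$ of a multiple of $\tau_j$. For each $j$ this describes $1/\tau_j$ slabs, and by (2.12) each contains at most $Cnt_j$ points. Thus $q_n(t)\le C/A$, and $(B)$ follows. □

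**PROOF OF THEOREM 3.** Condition on the $P_i$, and let $N$ and $D$ now refer to the unshifted points. Put $\tau=\varepsilon x^{-1/\nu}$. Let $G$ be the set of origins $z$ that share no coordinate with any $P_i$ and satisfy

$$|D(z+[0,t])|\le(nF(t)/\tau)^\nu\quad\text{for all }t\in(0,1]^d. \tag{2.13}$$

It suffices to prove that $|G|\le C/(\tau\ell^{d-1})$. Taking $nF(t)=\frac12$ shows that $G$ is empty unless $\tau\le2^{1/\nu}$, which we now assume.

Let $m$ be the least integer with

$$2^dn2^{-m}\le\min(\tfrac14,4^{-1/\nu}\tau).$$

Then $m\ge\log_2n$, and $n2^{-m}$ is of exact order $\tau$. By (2.13), a box $z+[0,t]$ with $z\in G$ and $F(t)\le2^{d-m}$ contains no point.

For $s\ge0$ define the one-sided averaging operators

$$A^j_sf(z)=2^s\int_0^{2^{-s}}f(z+ue_j)\,du,$$

where $e_j$ is the $j$-th unit vector, and put $A^j_{-1}=0$. These operators commute. A product containing one for each $j$ maps measures to bounded functions. For $r\in\mathbb N_0^d$ with $|r|=m$, the emptiness just noted gives

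$$\prod_j(A^j_{r_j})^2(D/n)=-1\quad\text{on }G. \tag{2.14}$$

For $s\in\mathbb N_0^d$ put

$$\Delta_s=\prod_j(A^j_{s_j}-A^j_{s_j-1}),\qquad g_s=\prod_j(A^j_{s_j}+A^j_{s_j-1})(D/n).$$

By telescoping, the left side of (2.14) equals $\sum_{s\le r}\Delta_sg_s$. Let $a_k=\binom{k+d-1}{d-1}$ be the number of $r$ with $|r|=k$. Summing (2.14) over $r$ gives

$$\sum_{|s|\le m}a_{m-|s|}\,\Delta_sg_s=-a_m\quad\text{on }G. \tag{2.15}$$

Let $z\in G$ and $|s|=m-k$. The value $\Delta_sg_s(z)$ uses $g_s(z+u)$ only for $0\le u_j\le2^{1-s_j}$. These values in turn involve $D$ only on boxes inside

$$z+\prod_j[0,\min(1,2^{2-s_j})].$$

Each such box is a signed sum of at most $4^d$ boxes anchored at $z$, each of volume at most $4^d2^{-|s|}$. By (2.13), all the values of $g_s$ that are used have modulus at most

$$C\frac{(n2^{-|s|}/\tau)^\nu}{n2^{-|s|}}\le C\frac{2^{-(1-\nu)k}}\tau=:\gamma_k.$$

So (2.15) remains true when $g_s$ is replaced by $\tilde g_s=g_s1\{|g_s|\le\gamma_k\}$. Since $D/n$ has total variation at most 2,

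$$\|\tilde g_s\|_2^2\le\gamma_k\|g_s\|_1\le2^{d+1}\gamma_k.$$

In one dimension and for $s\ge1$, the Fourier multiplier of $A_s-A_{s-1}$ vanishes at frequency 0. At frequency $\xi\ne0$ it has modulus at most $C\min(|\xi|2^{-s},2^s/|\xi|)$. For $s=0$ its modulus is at most 1. Hence the squared moduli of the multipliers of the $\Delta_s$ have a sum that is bounded uniformly in the frequency. By Parseval's identity and Cauchy–Schwarz,

$$\Big\|\sum_s\Delta_sf_s\Big\|_2^2\le C\sum_s\|f_s\|_2^2$$

for arbitrary functions $f_s$. Applying this to the truncated form of (2.15), and using $\nu<1$, we find

$$a_m^2|G|\le C\sum_{k=0}^ma_{m-k}a_k^2\gamma_k\le Ca_m/\tau.$$

As $a_m\ge c\,\ell^{d-1}$, the proof is complete. □

**PROOF OF THEOREM 4.** Let $\mathcal K=\{1,\dots,\lfloor n^{1/(2d)}\rfloor\}^d$. Let $p_k$ be the probability distribution on $\mathcal K$ proportional to $1/F(k)$, so that $p_k$ is of exact order $\ell^{-d}/F(k)$.

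For $k\in\mathbb Z^d\setminus\{0\}$ and $a\in[0,1]$, a *$(k,a)$-sample* is obtained by drawing the $P_i$ independently from the density $1+a\cos(2\pi k\cdot x)$ and applying (1.3). Let $k\in\mathcal K$ and write $a=A(F(k)/n)^{1/2}$. Then

$$E(D(t)\mid U)=na\cos(\pi k\cdot t-2\pi k\cdot U)\prod_j\frac{\sin(\pi k_jt_j)}{\pi k_j}, \tag{2.16}$$

and the conditional variance is at most $2nF(t)$.

Take $t_j=1/(2k_j)$ for $j\ge2$, and let $t_1$ be $1/(4k_1)$ or $3/(4k_1)$. The two phases differ by $\pi/2$, so for one of the choices (2.16) has modulus at least $cA(nF(t))^{1/2}$. By Chebyshev's inequality,

$$P(T_{n,1/2}\ge cA\varepsilon^{1/2})\ge1-C/A^2. \tag{2.17}$$

(i) For large $n$, draw $k$ from $(p_k)$ and take a $(k,a)$-sample with $A=\ell^{(d-1)/2}$. Then $EN(B)(N(B)-1)\le4(n|B|)^2$, so $(B)$ holds by (2.1). The modulus of (2.16) is at most

$$A(nF(t))^{1/2}\prod_j\min\Big(k_jt_j,\frac1{k_jt_j}\Big)^{1/2}.$$

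Averaged over $k$, its $p$-th power is at most $CA^p\ell^{-d}(nF(t))^{p/2}$. For $p=2d/(d-1)$ we have $A^p=\ell^d$, and $(A_p)$ follows with the help of Fact 1. By (2.17), $T_{n,1/2}\ge c$ with probability tending to one. This contradicts (1.2), because $P(Y^{-1/2}<c)>0$.

(ii) Let $n=b^d$ be large; for other $n$ use independent samples. After a random permutation of the labels, a sample of the form (1.3) is pairwise independent if

$$\varphi(k)=E\exp\big(2\pi\mathrm i\,k\cdot(X_1-X_2)\big)$$

vanishes for all $k\ne0$. For a $(k,a)$-sample, $\varphi$ equals $a^2/4$ at $\pm k$ and vanishes at all other nonzero frequencies. For the stratified sample with one uniform point in each of the $n$ cubes of side $1/b$, summing over pairs of cubes gives

$$\varphi(k)=-\frac{\omega_k}{n-1}\quad(k\ne0),\qquad\omega_k=\prod_j\Big(\frac{\sin(\pi k_j/b)}{\pi k_j/b}\Big)^2.$$

By Parseval's identity, $\sum_{k\ne0}\omega_k=n-1$.

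Use the stratified sample with probability $\frac16$. For each $k\ne0$ use a $(k,a_k)$-sample with probability $\pi_k$, where

$$\pi_ka_k^2=\frac{\omega_k}{3(n-1)}.$$

Specifically, take $\pi_k=p_k/2$ for $k\in\mathcal K$, and $a_k=1$ for $k\notin\mathcal K$. These probabilities add up to at most $\frac16+\frac12+\frac13=1$. With the remaining probability use an independent uniform sample. The contributions to $\varphi$ cancel, so the mixture is pairwise independent.

On $\mathcal K$ we have $\omega_k\to1$ uniformly. Hence $a_k\le1$ for large $n$, and the corresponding $A$ is of exact order $\ell^{d/2}$. By (2.17), $T_{n,1/2}\ge c\,\ell^{1/2}$ with probability at least $\frac12-o(1)$. □
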